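# Separating All Regular Second-order Projective Jets Takes 8n − O(log n) Continuous Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of the projective equivariant network PDINet describes an $n$-channel image at each point by $6n-5$ second-order differential invariants, one more than the dimension of the orbit space. These invariants determine a generic jet up to a projective transformation. We ask how many continuous invariants are needed to determine every regular jet, meaning every jet whose channel gradients span the plane. For $n\ge3$, we prove that the minimal number $N(n)$ satisfies
$$8n-11-2\alpha(n-2)\ \le\ N(n)\ \le\ 8n-10,$$
where $\alpha$ counts the ones in the binary expansion. The upper bound is attained exactly when $n=2^k+2$ with $k\ge1$, or $n=2^k+3$ with $k\ge3$. For RGB images, $N(3)=13$. The lower bound also holds for approximate pointwise recovery from continuous, rotation-equivariant scalar features of any order or receptive field. For $n\ge4$, a system consisting of the colors and linear combinations of PDINet's relative invariants of equal weight needs $9n-O(\log n)$ elements, whereas $8n-8$ polynomial relative invariants of higher degree suffice.

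## 1 Introduction

One way to build an equivariant layer is to evaluate differential invariants at each point and pass them to a multi-layer perceptron (MLP) [Sangalli et al., 2022, Li et al., 2024]. The MLP sees only these numbers. If two inequivalent jets produce the same list, no choice of weights can distinguish them.

Li et al. [2025] carried out this design for the projective group. Using moving frames, they found $6n-6$ fundamental second-order invariants of $n$-channel images. They expressed these through $6n-5$ relative invariants of degree at most three, which form the basis of PDINet. This count is optimal for completeness in the generic sense customary for moving frames.

Generic completeness allows collisions at well-conditioned inputs. For example, the RGB images $(x,y,0)$ and $(x,y,xy)$ have inequivalent jets at the origin, yet all the relative invariants of Li et al. agree on them. One more invariant removes this particular collision. It is less clear whether a better choice of $6n-5$ functions could remove all collisions.

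General theory leaves a factor of two. An orbit space of dimension $r$ needs at least $r$ continuous features, and generic projections give $2r+1$ [Whitney, 1936, Dym and Gortler, 2025]. Here this is the range from $6n-6$ to $12n-11$.

In this work, we show that the answer is $8n-O(\log n)$. The gradient of a regular jet spans a plane in color space, and the orbit space is a vector bundle over the Grassmannian of such planes. The twisting of this space costs about $2n$ additional features. We follow the strategy that Heinosaari et al. [2013] used in quantum tomography, where measurement numbers are bounded by obstructions to immersion. The obstruction principles are classical. Our work consists in identifying the relevant bundle, evaluating its obstructions, and giving matching constructions.

Our contributions, for $n\ge3$ and regular jets, are as follows:

- We determine the minimal number of continuous separating invariants to within $2\alpha(n-2)+1$, and exactly for RGB images and two infinite families. No choice of $6n-5$ such invariants works for $n=4$ or $n\ge6$.
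- We make the lower bound quantitative. Below it, continuous rotation-invariant features identify two normalized quadratic images whose projective invariants differ by at least $0.9$, independently of $n$.
- We construct $8n-10$ separating invariants by a generic linear projection, and we prove that PDINet's low-degree format needs $9n-O(\log n)$.
- We show that in every fixed order $d\ge2$, the excess over the dimension of the orbit space is $2n-O(\log n)$.

## 2 Method

### 2.1 Basic concepts and notations

Throughout, $n\ge3$ and $m=n-2$. We write $\alpha(m)$ for the number of ones in the binary expansion of $m$, and $v_2$ for the 2-adic valuation. Thus $v_2(m!)=m-\alpha(m)$. Matrices and symmetric tensors carry the Frobenius norm.

A projective transformation $g$ acts on an image $\mathbf u$ with values in $\mathbb R^n$ by $g\cdot\mathbf u=\mathbf u\circ g^{-1}$. Translations move every jet to the origin, where a second-order jet is a polynomial
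$$\mathbf u(\mathbf x)=c+A\mathbf x+q(\mathbf x),\qquad q_i(\mathbf x)=\tfrac12\mathbf x^\top\mathbf H_i\mathbf x .$$
The rows of $A\in\mathbb R^{n\times2}$ are the channel gradients $\mathbf g_i^\top$. The jet is **regular** if $A$ has rank two.

The projective maps fixing the origin are $\mathbf x\mapsto M\mathbf x/(1-\ell(\mathbf x))$, with $M\in\mathrm{GL}(2,\mathbb R)$ and $\ell$ a linear form. Precomposition with such a map gives
$$(c,\ A,\ q(\mathbf x))\longmapsto\big(c,\ AM,\ q(M\mathbf x)+\ell(\mathbf x)AM\mathbf x\big).\tag{1}$$
Jets related by (1) are **equivalent**. An invariant is a function that is constant on equivalence classes.

**Definition 1** *A list of invariants is **separating** if it takes different values on any two inequivalent regular jets. We denote by $N(n)$ the least length of a separating list of real second-order invariants that are continuous on the regular jets.*

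No condition is imposed at non-regular jets.

**Definition 2** *A **relative invariant** of weight $k\in\mathbb Z$ is multiplied by $(\det M)^k$ under (1). A list $(\mathcal R_i)$ with weights $(k_i)$ is **separating** if regular jets $\mathbf u,\mathbf u'$ are equivalent whenever some $t\ne0$ satisfies $\mathcal R_i(\mathbf u')=t^{k_i}\mathcal R_i(\mathbf u)$ for all $i$.*

### 2.2 Method of odd maps

Let $\mathbb S(V)$ be the unit sphere bundle of a vector bundle $V$ over a closed manifold $Y$. A map on $\mathbb S(V)$ is **odd** if it is continuous and $f(-v)=-f(v)$ in each fiber. An injective feature map yields a nowhere vanishing odd map: compare its values after moving in two opposite directions. We use two classical obstructions to such maps, whose short proofs are recalled in Appendix B.1.

**Lemma 3** *Let $V$ be real of rank $r$, and write $\bar w(V)=w(V)^{-1}$ for its dual Stiefel–Whitney class. If $\bar w_j(V)\ne0$ and there is an odd map $\mathbb S(V)\to\mathbb R^N\setminus\{0\}$, then $N\ge r+j$.*

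**Lemma 4** *Let $V$ be complex, and put $\lambda(V)=\sum_i[\Lambda^iV]\in K(Y)$. If there is an odd map $\mathbb S(V)\to\mathbb C^p\setminus\{0\}$, then $\lambda(V)$ divides $2^p$ in $K(Y)$.*

### 2.3 The space of regular orbits

Let $\mathbf Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The building blocks of Li et al. [2025] are
$$\mathcal J_{ij}=\mathbf g_i^\top\mathbf Q\mathbf g_j,\qquad \mathcal T_{ijk}=\mathbf g_i^\top\mathbf Q^\top\mathbf H_j\mathbf Q\mathbf g_k .$$
We collect them into a matrix and a cubic form in $a\in\mathbb R^n$:
$$J=A\mathbf QA^\top,\qquad C(a)=\sum_{i,j,k}\mathcal T_{ijk}a_ia_ja_k=2\,a\cdot q(\mathbf QA^\top a).\tag{2}$$
Their relative invariants $\mathcal T_{iii}$ and $\mathcal T_{iji}+2\mathcal T_{iij}$ are the coefficients of $a_i^3$ and $a_i^2a_j$. In the example of Section 1, the two cubic forms are $0$ and $-2a_1a_2a_3$.

The quantity $\kappa=\sum_{i<j}\mathcal J_{ij}^2=\det(A^\top A)$ is positive on regular jets. Define
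$$\Phi=(P,\ c,\ C/\kappa),\qquad P=JJ^\top/\kappa,\tag{3}$$
with values in $\mathcal W=\mathrm{Sym}^2\mathbb R^n\oplus\mathbb R^n\oplus\mathrm{Sym}^3\mathbb R^n$. The matrix $P$ is the orthogonal projector onto the plane $S=\operatorname{im}A$. We identify the Grassmannian $B=\mathrm{Gr}_2(\mathbb R^n)$, of dimension $2m$, with the set of these projectors.

**Theorem 5** *Let $E\to B$ be the vector bundle with fibers*
$$E_S=\mathrm{Sym}^2S\cdot\mathbb R^n\subset\mathrm{Sym}^3\mathbb R^n,$$
*and let $\mathcal M\subset\mathcal W$ be the total space of $\mathbb R^n\oplus E$. Then $\dim\mathcal M=6n-6$, and $\Phi$ is a submersion from the regular jets onto $\mathcal M$ whose fibers are the equivalence classes.*

Hence $N(n)$ is the least $N$ for which $\mathcal M$ admits a continuous injection into $\mathbb R^N$.

### 2.4 The minimal number of invariants

Call a jet **normalized** if $A^\top A=I$ and $q$ is orthogonal to every $\ell(\mathbf x)A\mathbf x$, for the inner product $\sum_i\langle\mathbf H_i,\mathbf H_i'\rangle$. Our test images form the compact family
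$$\mathcal Z=\{\text{normalized quadratic images with }|c|^2+|C|^2\le1\}.$$
The group $\mathrm O(2)$ acts on $\mathcal Z$ by precomposition. We also put
$$\mathcal E=\{2^k+2:k\ge1\}\cup\{2^k+3:k\ge3\}=\{4,6,10,11,18,19,\dots\}.$$

**Theorem 6** *Let $F:\mathcal Z\to\mathbb R^N$ be continuous. Assume one of the following:*

*(a) $F$ is $\mathrm{SO}(2)$-invariant and $N<8n-11-2\alpha(n-2)$.*

*(b) $F$ is $\mathrm O(2)$-invariant, $n\in\mathcal E$, and $N<8n-10$.*

*(c) $F$ is $\mathrm O(2)$-invariant and $N<6n-5$.*

*Then there are $\mathbf u,\mathbf u'\in\mathcal Z$ with $F(\mathbf u)=F(\mathbf u')$ and $|\Phi(\mathbf u)-\Phi(\mathbf u')|\ge0.9$.*

For the upper bound, we shrink the fibers of $\mathcal M$ before projecting. The projection then only has to behave well along $B$.

**Theorem 7** *Write $v=(c,C/\kappa)$.*

*(a) For almost every linear map $\Gamma:\mathcal W\to\mathbb R^{8n-10}$ and all sufficiently small $\varepsilon>0$, depending on $\Gamma$, the invariants*
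$$\Gamma\Big(P,\ \frac{\varepsilon v}{\sqrt{1+|v|^2}}\Big)\tag{4}$$
*define a smooth embedding of $\mathcal M$.*

*(b) If $n\notin\mathcal E$, then $\mathcal M$ embeds smoothly in $\mathbb R^{8n-11}$.*

*(c) There is a separating list of $8n-8$ polynomial relative invariants, all of weight 6 and degree at most 14. One of them is positive on every regular jet.*

Theorems 5–7 together give our main result.

**Theorem 8** *For every $n\ge3$,*
$$8n-11-2\alpha(n-2)\le N(n)\le8n-10 .$$
*Moreover, $N(n)=8n-10$ if and only if $n\in\mathcal E$, and $N(3)=13$.*

The lower bound equals $6n-7+2v_2(m!)$, which exceeds $6n-5$ for all $n\ge6$. For $n=4$, the exact value is $22$, compared with $6n-5=19$.

### 2.5 Relative invariants and higher orders

Rotations have determinant one. Theorem 6(a) therefore shows that every separating list of continuous relative invariants also has at least $8n-11-2\alpha(n-2)$ elements. In particular, Theorem 7(c) is optimal up to $O(\log n)$.

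Keeping the low-degree format of PDINet costs more. A **cubic system** consists of the $n$ colors, some linear forms in $J$, and some linear forms in $C$, all with constant coefficients. The set of Li et al. [2025] is of this type.

**Theorem 9** *For $n\ge4$, every separating cubic system has at least $9n-20-2\log_2n$ elements.*

The excess over the dimension also persists in higher orders. Define $N_d(n)$ as in Definition 1, using jets of order $d$ with $\operatorname{rank}A=2$. Their orbit space has dimension $r_d=n\binom{d+2}{2}-6$.

**Theorem 10** *For $d\ge2$ and $n\ge3$,*
$$r_d+2n-7-4\log_2r_d\ \le\ N_d(n)\ \le\ r_d+2n-4 .$$

### 2.6 Consequences for equivariant networks

Theorem 6 does not require the features to be differential operators, so it applies to entire networks.

**Corollary 11** *Let $\psi$ be a rotation-equivariant operator from $n$-channel images to $N$ scalar fields, with $\mathbf u\mapsto\psi(\mathbf u)(0)$ continuous on $\mathcal Z$. Suppose $N<8n-11-2\alpha(n-2)$. Then there is a projective invariant $\mathcal I=\langle\omega,\Phi\rangle$, with $|\omega|=1$, such that every function $h:\mathbb R^N\to\mathbb R$ satisfies*
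$$\sup_{\mathbf u\in\mathcal Z}\big|h(\psi(\mathbf u)(0))-\mathcal I(\mathbf u)\big|\ge0.45 .$$

To see this, apply Theorem 6(a) to $\psi(\cdot)(0)$ and take $\omega$ in the direction of $\Phi(\mathbf u)-\Phi(\mathbf u')$.

Conversely, every continuous second-order invariant on regular jets is a continuous function of (4). An MLP applied to (4) can therefore approximate it uniformly on compact sets of regular jets.

The assumption that the channels are scalar fields is essential. The $6n$ raw jet coordinates determine $\Phi$, but they transform nontrivially under (1). Requiring scalar channels thus raises the necessary width by a factor tending to $4/3$.

## 3 Examples

### 3.1 RGB images

For $n=3$, an optimal list has a simple geometric form. Here $B=\mathbb{RP}^2$, and
$$\mathrm{Sym}^3\mathbb R^3=E_S\oplus(\mathrm{Sym}^2S^\perp\cdot\mathbb R^3).$$
The second summand is a trivial bundle. So $E$ is stably trivial of rank $7>\dim B$, and hence trivial. It follows that $\mathcal M\cong\mathbb{RP}^2\times\mathbb R^{10}$.

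Take an immersion $\beta:\mathbb{RP}^2\to\mathbb R^3$, such as Boy's surface, and an embedding $\iota:\mathbb{RP}^2\to\mathbb R^{10}$. For small $\varepsilon$, the 13 functions
$$(S,v)\longmapsto\Big(\beta(S),\ \iota(S)+\varepsilon v/\sqrt{1+|v|^2}\Big)$$
are separating. Equality of the last ten forces the two planes to be close, and $\beta$ is locally injective.

### 3.2 Wider layers

Table 1 evaluates Theorem 8 for several channel numbers, including the widths of ResNet-18. All entries are consequences of the theorems.

Table 1: Numbers of second-order invariants.

| $n$ | PDINet, $6n-5$ | Minimum $N(n)$ | General bound, $12n-11$ |
|---|---|---|---|
| 3 | 13 | **13** | 25 |
| 4 | 19 | **22** | 37 |
| 6 | 31 | **38** | 61 |
| 11 | 61 | **78** | 121 |
| 64 | 379 | 491–501 | 757 |
| 128 | 763 | 1001–1013 | 1525 |
| 256 | 1531 | 2023–2037 | 3061 |
| 512 | 3067 | 4069–4085 | 6133 |

At $n=64$, a separating cubic system needs at least 544 elements, while Theorem 7(c) gives 504 polynomial relative invariants.

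## 4 Conclusion

Separating all regular second-order projective jets by continuous invariants takes $8n-O(\log n)$ features, although the orbit space has dimension $6n-6$. The obstruction already appears on normalized quadratic images and forces a constant error in pointwise recovery.

These bounds concern what can be read from the features at one point. A later layer that differentiates those features may recover more. We have not determined $N(n)$ for every $n$. In particular, we do not know whether $8n-N(n)$ is unbounded, and for $n=5$ we obtain only $25\le N(5)\le29$.

## A Related work

### A.1 Differential invariants

Olver [2023] classified the projective differential invariants of scalar images. The multi-channel quantities $\mathcal J_{ij}$ and $\mathcal T_{ijk}$, and the dimension $6n-6$, are from Li et al. [2025]. Our lower bound is consistent with their generic completeness theorem. Burdis et al. [2013] give separating invariants on Zariski open sets of jets of curves. Algebraic generation questions are studied by Kruglikov and Lychagin [2016], Kruglikov and Schneider [2026], and Bedratyuk [2026]. We know of no earlier lower bound beyond the dimension for the problem in Definition 1.

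### A.2 Separating sets and immersions

Separating sets of size $2r+1$ appear in algebraic invariant theory [Kamke and Kemper, 2012] and in geometric learning [Dym and Gortler, 2025]. Dufresne and Jeffries [2015] prove lower bounds for polynomial invariants of finite groups. The closest precedent for our result is the work of Heinosaari et al. [2013], who use non-immersion theorems for complex projective spaces.

Integrality bounds involving binary digits go back to Atiyah and Hirzebruch [1959a] and Atiyah [1962]. Odd maps on tangent sphere bundles are central in Haefliger and Hirsch [1962]. Divisibility of equivariant Euler classes, as in Lemma 4, is a standard argument that also appears in Furuta [2001]. Immersions of Grassmannians themselves are studied by Hiller and Stong [1981]. Those results do not determine $N(n)$, because the bundle $E$ changes the obstruction classes.

## B Detailed proofs

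### B.1 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\pi:\mathbb P(V)\to Y$ be the projective bundle, and let $t$ be the first Stiefel–Whitney class of its tautological line bundle. The odd map is a nowhere zero section of $N$ copies of this line bundle, so $t^N=0$. The projective bundle formula gives $\pi_*(t^{r-1+j})=\bar w_j(V)\ne0$. Hence $r-1+j<N$. ∎

*Proof of Lemma 4.* Let $\mathbb Z/2$ act trivially on $Y$ and by the sign character $\sigma$ on $V$ and $\mathbb C^p$. Then $K_{\mathbb Z/2}(Y)=K(Y)[\sigma]/(\sigma^2-1)$. The Koszul complex of the odd map is exact, so $(1-\sigma)^p$ restricts to zero on $\mathbb S(V)$.

By the equivariant Thom isomorphism [Segal, 1968], the kernel of this restriction is the ideal generated by $\sum_i(-\sigma)^i[\Lambda^iV]$. Setting $\sigma=-1$ proves the claim. ∎

### B.2 Proof of Theorem 5

*Proof.* We have $M\mathbf QM^\top=(\det M)\mathbf Q$ and $a^\top A\mathbf QA^\top a=0$. Substituting (1) into (2) shows that $J$ has weight 1, while $C$ and $\kappa$ have weight 2. Thus $\Phi$ is invariant.

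The decomposition
$$E_S\cong\mathrm{Sym}^3S\oplus(\mathrm{Sym}^2S\otimes S^\perp)\tag{5}$$
gives $\operatorname{rank}E=3n-2$. Hence $\dim\mathcal M=2m+n+3n-2=6n-6$.

Fix $A$. The two entries of $\mathbf QA^\top a$, viewed as linear forms in $a$, form a basis of $S$. So $q\mapsto C$ maps a space of dimension $3n$ linearly onto $E_S$. Its kernel has dimension two and contains every $\ell(\mathbf x)A\mathbf x$. It therefore consists exactly of these maps.

If two jets have the same $\Phi$, a choice of $M$ makes their matrices $A$ equal. Their cubic forms then agree, and a choice of $\ell$ makes their quadratic parts equal. Finally, $A\mapsto S$ is a surjective submersion and $(c,q)\mapsto(c,C/\kappa)$ is a linear surjection on each fiber. Hence $\Phi$ is a surjective submersion. ∎

### B.3 Characteristic classes of the orbit space

The tangent bundle of $\mathcal M$ along its zero section $B$ is
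$$\tau=\mathrm{Hom}(S,S^\perp)\oplus\mathbb R^n\oplus E .$$

**Lemma 12** *We have $\bar w_1(\tau)\ne0$. Moreover, $\bar w_{2m}(\tau)\ne0$ if and only if $n\in\mathcal E$.*

*Proof.* From (5) and $\mathrm{Sym}^2S\otimes S\cong\mathrm{Sym}^3S\oplus S$, we obtain
$$\tau\oplus(S\otimes S)\oplus S\cong\mathbb R^n\otimes(\mathbb R\oplus S\oplus\mathrm{Sym}^2S).$$
Work over $\mathbb F_2$, and write $w(S)=(1+x)(1+y)$ by the splitting principle. Then $w(\mathrm{Sym}^2S)=1+x+y$ and $w(S\otimes S)=(1+x+y)^2$. Therefore
$$\bar w(\tau)=(1+x+y)D^{-(m+1)},$$
where
$$D=(1+x)(1+y)(1+x+y)=1+x^2+xy+y^2+x^2y+xy^2 .$$
In particular, $\bar w_1(\tau)=w_1(S)\ne0$.

By Schubert calculus modulo two, a symmetric polynomial $f$ evaluates on $[B]$ to its coefficient on the Schur polynomial $s_{(m,m)}$. This coefficient is $[x^{m+1}y^m](x+y)f$. Put
$$I_m(\phi)=[x^{m+1}y^m]\,\phi D^{-(m+1)},\qquad\phi_0=x+y+x^2+y^2 .$$
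We must compute $I_m(\phi_0)$.

Define operators $\sigma_0,\sigma_1$ on $\mathbb F_2[x,y]$ as follows:

- $(\sigma_0\phi)(x^2,y^2)$ is the part of $x\phi D$ with even exponents in both variables.
- $y\,(\sigma_1\phi)(x^2,y^2)$ is the part of $\phi$ with even exponent in $x$ and odd exponent in $y$.

Since $D^2=D(x^2,y^2)$, we have $I_{2k+\delta}(\phi)=I_k(\sigma_\delta\phi)$ for $\delta\in\{0,1\}$. Also, $I_0(\phi)$ is the coefficient of $x$ in $\phi$. With $\phi_1=x+x^2+x^2y+xy^2$ and $\phi_2=x+x^2+xy$, direct multiplication gives:

| $\phi$ | $\phi_0$ | $\phi_1$ | $1$ | $xy$ | $x^2y$ | $x$ | $\phi_2$ |
|---|---|---|---|---|---|---|---|
| $\sigma_0\phi$ | $\phi_1$ | $\phi_1$ | $xy$ | $x^2y$ | $x^2y$ | $\phi_2$ | $\phi_2$ |
| $\sigma_1\phi$ | $1$ | $x$ | $0$ | $0$ | $x$ | $0$ | $0$ |

Start at $\phi_0$ and read the binary digits of $m$, least significant first. The last digit is 1. So $I_m(\phi_0)=1$ exactly when the state before that digit is $\phi_1$ or $x^2y$.

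The state $\phi_1$ is reached exactly by one or more zeros, which gives $m=2^k$ with $k\ge1$. The state $x^2y$ is reached exactly by a one followed by at least two zeros, which gives $m=2^k+1$ with $k\ge3$. ∎

For the other obstruction we pass to the oriented Grassmannian $\widetilde B$. This is the quadric $\{\sum z_i^2=0\}\subset\mathbb{CP}^{n-1}$, of complex dimension $m$. Let $L$ be its hyperplane bundle. As real bundles over $\widetilde B$,
$$S\cong L,\qquad\mathrm{Sym}^2S\cong\mathbb R\oplus L^2,\qquad\mathrm{Sym}^3S\cong L\oplus L^3 .$$
Moreover, $[S^\perp\otimes\mathbb C]=n-L-L^{-1}$. Hence $\mathrm{Hom}(S,S^\perp)\cong L\otimes_{\mathbb R}S^\perp$ is a complex bundle $V_0$ with
$$[V_0]=nL-L^2-1 .\tag{6}$$
Using $S\oplus S^\perp=\mathbb R^n$ in (5), we also get
$$E\cong\mathbb R^n\oplus V_1,\qquad V_1=L^3\oplus(L^2\otimes_{\mathbb R}S^\perp),\qquad[V_1]=nL^2-L .\tag{7}$$
Thus the pullback of $\tau$ underlies the complex bundle $V=V_0\oplus\mathbb C^n\oplus V_1$, and
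$$[V]=(m+1)(1+L+L^2).\tag{8}$$

The Riemann–Roch number $\chi(z)=\int_{\widetilde B}\mathrm{ch}(z)\,\mathrm{td}(\widetilde B)$ is an integer for every $z\in K(\widetilde B)$ [Atiyah and Hirzebruch, 1959b]. For $\varphi\in\mathbb Q(\zeta)$ regular at $1$, we claim that
$$\chi\big(L^{3-n}\varphi(L)\big)=\operatorname*{Res}_{\zeta=1}\frac{(\zeta+1)\varphi(\zeta)}{(\zeta-1)^{m+1}}\,d\zeta .\tag{9}$$
Both sides are linear and depend only on $\varphi$ modulo $(\zeta-1)^{m+1}$. For $\varphi=\zeta^k$, the exact sequence of the quadric shows that the left side is $\binom{k+2}{n-1}-\binom{k}{n-1}$. This equals the right side, which proves (9).

### B.4 Proof of Theorem 6

*Proof.* By B.2, each equivalence class contains a normalized jet, unique up to $\mathrm O(2)$. Hence $\Phi$ identifies $\mathcal Z/\mathrm O(2)$ homeomorphically with the closed unit disc bundle of $\mathbb R^n\oplus E$. Likewise, $\mathcal Z/\mathrm{SO}(2)$ is its pullback to $\widetilde B$. We regard $F$ as a map on the appropriate disc bundle.

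**Step 1: an odd map.** Let $z=(\xi,c,e)$ be a unit vector of $\tau$ over $S$. Extend $\xi$ by zero on $S^\perp$, and put
$$\theta=\pi/9,\qquad R=\exp\big(\theta(\xi-\xi^\top)\big),\qquad\gamma(z)=(RS,\ c,\ R^{\otimes3}e).$$
This is a continuous map into the disc bundle. It also makes sense for oriented planes. We bound the three components of $\gamma(z)-\gamma(-z)$ in $\mathcal W$.

- If $s_1,s_2\le1$ are the singular values of $\xi$, the principal angles between $RS$ and $R^{-1}S$ are $2\theta s_i$. The projectors have squared distance
$$2\sum_i\sin^2(2\theta s_i)\ge2\sin^2(2\theta)|\xi|^2\ge0.81|\xi|^2 .$$
- The colors have distance $2|c|$.
- The cubic forms differ by $(R^{\otimes3}+(R^{-1})^{\otimes3})e$. This operator is symmetric, and its eigenvalues are at least $2\cos(3\theta)=1$.

Therefore $|\gamma(z)-\gamma(-z)|\ge0.9$. If the conclusion of the theorem fails, then
$$z\longmapsto F(\gamma(z))-F(\gamma(-z))$$
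is an odd map into $\mathbb R^N\setminus\{0\}$.

**Step 2: cases (b) and (c).** Here the odd map is defined over $B$. Lemmas 3 and 12 give $N\ge6n-5$. For $n\in\mathcal E$ they give $N\ge6n-6+2m=8n-10$. Both cases are contradicted.

**Step 3: case (a).** Here the odd map is defined on $\mathbb S(V)$ over $\widetilde B$. Put $p=\lceil N/2\rceil$. By Lemma 4 and (8), the rational class
$$2^p\big[2(1+L)(1+L^2)\big]^{-(m+1)}$$
comes from $K(\widetilde B)$. Since $(\zeta-1)(1+\zeta)(1+\zeta^2)=\zeta^4-1$, formula (9) shows that
$$2^{p-m-1}\operatorname*{Res}_{\zeta=1}\frac{(\zeta+1)\,d\zeta}{(\zeta^4-1)^{m+1}}=2^{p-m-3}\left[\binom{-1/2}{m}+\binom{-3/4}{m}\right]$$
is an integer. The equality follows from the substitution $\zeta=(1+s)^{1/4}$.

The two binomial coefficients have valuations $-m-v_2(m!)$ and $-2m-v_2(m!)$. These differ because $m\ge1$, so the sum has the second valuation. Thus $p\ge3m+3+v_2(m!)$, and
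$$N\ge2p-1\ge8n-11-2\alpha(m).$$
This contradicts (a). ∎

### B.5 Proof of Theorem 7

*Proof.* **(a)** Suppose a smooth family of nonzero vectors is parameterized by a manifold of dimension less than $N$. Then almost every linear map to $\mathbb R^N$ annihilates none of them. Indeed, the pairs consisting of a parameter and a map annihilating its vector form a manifold of smaller dimension than the space of maps.

Apply this with $N=8n-10$ to two families:

- the unit vectors of $\tau$, which have dimension $2m+6n-7=8n-11$;
- the differences of distinct points of $B$, which have dimension $4m<N$.

Almost every $\Gamma|_{\mathcal M}$ is therefore injective on the compact set $B$ and immersive at its points. It is consequently an embedding on a neighborhood of $B$. For small $\varepsilon$, the map $v\mapsto\varepsilon v/\sqrt{1+|v|^2}$ embeds all of $\mathcal M$ into that neighborhood.

**(b)** We use two standard facts about real vector bundles over a complex of even dimension $2m$:

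- A bundle with $w_{2m}=0$ is stably isomorphic to a bundle of rank $2m-1$. After stabilization, the only obstruction has coefficients in $\pi_{2m-1}(\mathrm O/\mathrm O(2m-1))=\mathbb Z/2$ and equals $w_{2m}$ [Milnor and Stasheff, 1974, §12].
- Stably isomorphic bundles of the same rank greater than $2m$ are isomorphic [Husemoller, 1994].

By Lemma 12 and the first fact, there is a bundle $\nu$ of rank $2m-1$ with $\tau\oplus\nu$ stably trivial. Embed $B$ in $\mathbb R^{8n-11}$, which is possible because $8n-11>4m$. Its normal bundle is stably isomorphic to $\mathbb R^n\oplus E\oplus\nu$. Both have rank $6n-7>2m$, so they are isomorphic. A tubular neighborhood of $B$ therefore contains a copy of $\mathcal M$.

**(c)** Apply the argument of (a) to $\mathcal M\times\mathbb R$. For a generic $\Gamma:\mathcal W\oplus\mathbb R\to\mathbb R^{8n-9}$ and small $\varepsilon$, the map
$$F=\Gamma\Big(P,\ \frac{\varepsilon v}{1+|v|^2},\ \frac{\varepsilon}{1+|v|^2}\Big)$$
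is injective on $\mathcal M$. Put $\Omega=\kappa^2(1+|c|^2)+|C|^2$. Then
$$\kappa\Omega F=\Gamma\big(\Omega JJ^\top,\ \varepsilon\kappa^3c,\ \varepsilon\kappa^2C,\ \varepsilon\kappa^3\big).$$
These $8n-9$ functions and the positive function $\kappa\Omega$ are polynomials of weight 6 and degree at most 14. Their ratios recover $F$, so the list is separating. ∎

### B.6 Proof of Theorem 9

*Proof.* Suppose a separating cubic system has $N_J$ linear forms in $J$ and $N_C$ linear forms in $C$.

**Forms in $J$.** On normalized jets with $c=q=0$, all other members of the system vanish. The forms in $J$ therefore define a map $\widetilde B\to\mathbb R^{N_J}$ that distinguishes any two different unoriented planes. Step 1 of B.4, with $c=e=0$, gives an odd map $\mathbb S(V_0)\to\mathbb R^{N_J}\setminus\{0\}$.

By (6), $2(1+L^2)\lambda(V_0)=(1+L)^n$. Put $p=\lceil N_J/2\rceil$. Lemma 4 and (9), with the substitution $\zeta=(1+s)^{1/2}$, show that
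$$2^{p+1}\operatorname*{Res}_{\zeta=1}\frac{(1+\zeta^2)\,d\zeta}{(\zeta^2-1)^{m+1}}=2^p\left[\binom{-1/2}{m}+\binom{1/2}{m}\right]=2^p\binom{-1/2}{m}\frac{2m-2}{2m-1}$$
is an integer. Since $m\ge2$, it follows that
$$p\ge2m-1-\alpha(m)-v_2(m-1)\ge2m-3-\log_2m .$$
Here we used $\alpha(m)\le\alpha(m-1)+1$, together with the fact that $\alpha(m-1)+v_2(m-1)$ is at most the binary length of $m-1$. Hence $N_J\ge4n-15-2\log_2n$.

**Forms in $C$.** These must be jointly injective on every $E_S$. Otherwise, a jet with $C\ne0$ would collide with the jet having the same $c,A$ and $q=0$. Thus $E$ is a subbundle of the trivial bundle $\mathbb R^{N_C}$.

Let $\eta=c_1(L)$. By (7), the complement of $E$ has rational Pontryagin class $(1+\eta^2)(1+4\eta^2)^{-n}$ on $\widetilde B$. For $j=\lfloor m/2\rfloor$, the coefficient of $\eta^{2j}$ is
$$(-4)^{j-1}\left[\binom{n+j-2}{j-1}-4\binom{n+j-1}{j}\right]\ne0 .$$
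Also $\eta^{2j}\ne0$, because $2j\le m$. The complement therefore has rank at least $2j\ge n-3$, and $N_C\ge4n-5$. Adding the $n$ colors completes the proof. ∎

### B.7 Proof of Theorem 10

*Proof.* Normalizing the second-order part of a regular jet determines the projective transformation up to $\mathrm O(2)$, and this can be done smoothly. The higher Taylor coefficients remain free. The orbit space is thus the total space $\mathcal M_d$ of
$$\mathbb R^n\oplus E\oplus\bigoplus_{i=3}^d\mathbb R^n\otimes\mathrm{Sym}^iS .$$
The argument of B.5(a) embeds it in $\mathbb R^{r_d+2m}$, which gives the upper bound.

Now let $F:\mathcal M_d\to\mathbb R^N$ be continuous and injective. Comparing its values at the ends of short geodesics centered on $B$ gives a nowhere zero odd map on $\mathbb S(T\mathcal M_d|_B)$. If $r_d$ is odd, extend this map homogeneously and add one trivial real coordinate to both source and target.

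Over $\widetilde B$, each $\mathrm{Sym}^iS$ is a sum of positive powers of $L$ and at most one trivial line. By (8), we obtain a complex bundle of class $\sum_{j\ge0}\mu_jL^j$, where $\mu_j\ge0$ and $\sum_j\mu_j=\lceil r_d/2\rceil$. Put
$$k=\lceil(N-r_d)/2\rceil,\qquad\mu=\sum_{j\text{ odd}}\mu_j\ge2,\qquad f_j(t)=\frac{1+(1+t)^j}{2}.$$

Lemma 4 shows that $2^k\prod_jf_j(L-1)^{-\mu_j}$ comes from $K(\widetilde B)$. Multiply it by powers of $L-1$ and apply (9). It follows that the coefficients of
$$(2+t)\,2^k\prod_jf_j(t)^{-\mu_j}$$
are integers through degree $m$. For odd $j$, we have $f_j/f_1\in\mathbb Z[t]$. So the same integrality holds for
$$G(t)=2^{k+1}(1+t/2)^{1-\mu}\,U(t)^{-1},\qquad U=\prod_{j\text{ even}}f_j^{\mu_j}.$$

Power series with constant term one whose $i$-th coefficient has valuation at least $-i/2$ form a multiplicative group. This group contains $f_j$ for even $j$. Hence $v_2(U_i)\ge-i/2$, and
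$$v_2(G_i)\ge\max(0,\ k+1-i)\qquad\text{for }i\le m .$$

Put $b=k+1-m$. Each product $U_iG_{m-i}$ has valuation at least $\max(-i/2,\ b+i/2)\ge b/2$. On the other hand,
$$\sum_{i=0}^mU_iG_{m-i}=[t^m]\,UG=\pm2^{b}\binom{\mu+m-2}{m}.$$
By Kummer's theorem, this binomial coefficient has valuation at most $\log_2(\mu+m-2)\le\log_2r_d$. Thus $b+\log_2r_d\ge b/2$, so $k\ge m-1-2\log_2r_d$. Finally,
$$N-r_d\ge2k-1\ge2n-7-4\log_2r_d .\qquad∎$$
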